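\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R^d)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\inner}[2]{\langle {#1}, {#2} \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{An Elementary Proof of the Barycenter Theorem\\ for Radially Contoured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang proved that the Wasserstein barycenter of radially contoured distributions with continuous generator functions is a generalized radially contoured distribution, centered at the weighted mean of the centers. In this paper, we give a short proof whose only input from optimal transport theory is that two measures have an optimal coupling. We write each vector as an integral of unit vectors. This gives one inequality, which produces the barycenter and whose equality case proves uniqueness. The proof needs no densities, so the distributions may charge spheres or their centers. We also show that the barycenter has a continuous generator function whenever the given distributions do, which answers a question of Chen and Zhang.
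\end{abstract}

\section{Introduction}

The Wasserstein barycenter of Agueh and Carlier \cite{AC} is a weighted average of probability measures in the geometry of optimal transport. Families that are closed under this average, such as the Gaussian family, are useful as components of mixture models \cite{DEN,CWZ}. Chen and Zhang \cite[Section 4]{CZ} proved a closure theorem for radial symmetry: if each $\mu_j$ has a continuous density depending only on the distance to $m_j$, then the barycenter with weights $\lambda_j$ is radially symmetric about $\sum_j\lambda_jm_j$. They average a solution of the dual problem of \cite{AC} over spheres, and follow the symmetry through the potentials to the Brenier maps \cite{Brenier}.

Other routes to this conclusion are known. The quickest to state quotes existence and uniqueness from \cite{AC} and observes that a unique minimizer inherits the symmetries of the problem; see \cite[Section 5]{DEN} for barycenters of invariant measures. The work then lies in the uniqueness theorem, whose proofs in \cite{AC,ABCM} rest on Brenier's theorem and do not apply when all the measures charge spheres. Another route averages transport maps. Boissard, Le Gouic and Loubes \cite{BLL} do this for admissible deformations of an absolutely continuous measure, including continuous increasing radial distortions. Ghaffari and Walker \cite[Theorem 5.2]{GW1} obtain the radius of the barycenter by averaging quantile functions, using the fixed-point method of \cite{ABCM}; see also \cite{GW2}. Thus the formula for the barycenter is not new. The optimal coupling of two radial measures goes back to \cite{CRT}. It is explained in \cite{AR,BMR} by the bound $\norm{x-y}\ge|\norm{x}-\norm{y}|$ together with transport on the line.

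In this paper, we prove existence, uniqueness and radial symmetry together. We use no duality, Brenier maps, gluing of couplings or general theorem on barycenters. The complete argument consists of Lemma \ref{lem:layer}, Lemma \ref{lem:level} and the proof of Theorem \ref{thm:main}. Two of its ideas are classical: Hoeffding's device of writing a product as a double integral of indicators (see \cite{Lehmann}), and the averaging of quantile functions on the line \cite{AC}. Our contribution is to keep the direction of the vector inside Hoeffding's integral. The equality case then determines the mass that any barycenter gives to each truncated cone, and this replaces the uniqueness theorem. To our knowledge, this argument, uniqueness for arbitrary singular radial measures, and the continuity result in Theorem \ref{thm:cont} have not been given before.

Section \ref{sec2} recalls the basic facts that we need. Section \ref{sec3} proves the inequality and its equality case, and Section \ref{sec4} deduces the barycenter theorem. Section \ref{sec5}, which is not needed for that proof, treats continuity of the generator function. Section \ref{sec6} contains closing comments.

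\medskip
\noindent\textbf{Notation} The following conventions hold throughout.
\begin{itemize}
\item $d\ge1$ and $\R_+=[0,+\infty)$. The Euclidean norm and inner product are $\norm{x}$ and $\inner{x}{y}$, and $\norm{\cdot}_{L^2}$ is the norm of $L^2(0,1)$.
\item $\Sph$ is the unit sphere and $\omega$ is its area, with $\omega=2$ when $d=1$.
\item $U$ and $\Theta$ are independent and uniformly distributed on $(0,1)$ and $\Sph$, respectively.
\item $\Gamma_N=\{\lambda\in\R_+^N:\sum_j\lambda_j=1\}$.
\item $X\sim\mu$ means that $X$ has law $\mu$, and $X\overset{\mathrm{law}}{=}Y$ means that $X$ and $Y$ have the same law.
\end{itemize}

\section{Review of basic facts}\label{sec2}

Let $\Ptwo$ be the set of Borel probability measures on $\R^d$ with finite second moment. For $\mu,\nu\in\Ptwo$, the Wasserstein distance is given by
\[
W_2(\mu,\nu)^2=\inf\left\{\E\norm{X-Y}^2: X\sim\mu,\ Y\sim\nu\right\}.
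\]
The infimum is always attained \cite[Theorem 4.1]{Villani}, and a minimizing pair is called an optimal coupling. This standard consequence of tightness is the only result on optimal transport that we quote.

If $\mu,\nu$ have means $a,b$, and $\bar\mu,\bar\nu$ are their translates with mean zero, then expanding the square gives
\begin{equation}\label{eq:translation}
W_2(\mu,\nu)^2=\norm{a-b}^2+W_2(\bar\mu,\bar\nu)^2.
\end{equation}
A Wasserstein barycenter of $\mu_1,\dots,\mu_N\in\Ptwo$ with weights $\lambda\in\Gamma_N$ is a minimizer of
\[
V(\nu)=\sum_{j=1}^N\lambda_jW_2(\mu_j,\nu)^2,\qquad \nu\in\Ptwo.
\]

Let $X\sim\mu\in\Ptwo$. A \emph{radial quantile} of $X$, or of $\mu$, is a nondecreasing function $Q:(0,1)\to\R_+$ with $Q(U)\overset{\mathrm{law}}{=}\norm{X}$. One always exists. Indeed, if $F$ is the distribution function of $\norm{X}$, then $Q(u)=\inf\{r\ge0:F(r)\ge u\}$ satisfies $Q(u)\le r$ exactly when $u\le F(r)$. Note that $\norm{Q}_{L^2}^2=\E\norm{X}^2$.

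\section{Optimal transport and radial quantiles}\label{sec3}

We use the two classes of distributions from \cite{CZ}, written in terms of random variables.

\begin{definition}[Radially contoured distributions]
A measure $\mu\in\Ptwo$ is \emph{generalized radially contoured} with center $m$ if it is the law of $m+R\Theta$ for some $R\ge0$ independent of $\Theta$. Equivalently, it is the law of $m+Q(U)\Theta$ for a nondecreasing, square integrable $Q:(0,1)\to\R_+$. We then write $\mu=G_d(m,Q)$. If $\mu$ has a density $\rho(\norm{x-m})$, it is \emph{radially contoured} with generator function $\rho$, and we write $\mu=R_d(m,\rho)$.
\end{definition}

\begin{remark}\label{rem:density}
The mean of $G_d(m,Q)$ is $m$. By polar coordinates, $R_d(m,\rho)$ is the special case in which $R$ has density $\omega r^{d-1}\rho(r)$. In that case $R$ has no atoms, so $Q$ is strictly increasing, and the distribution function $F$ of $R$ satisfies $F(Q(u))=u$.
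\end{remark}

For $s\ge0$ and $x\in\R^d$, define
\[
e_s(x)=\begin{cases}x/\norm{x},&\norm{x}>s,\\ 0,&\norm{x}\le s,\end{cases}
\qquad\text{so that}\qquad x=\int_0^{+\infty}e_s(x)\dd s.
\]
The following lemma assumes no symmetry.

\begin{lemma}\label{lem:layer}
Let $X,Y$ be square integrable random vectors with radial quantiles $Q_X,Q_Y$. Then
\begin{equation}\label{eq:lower}
\E\norm{X-Y}^2\ge\norm{Q_X-Q_Y}_{L^2}^2.
\end{equation}
If equality holds, and $s,t\ge0$ satisfy $\Prob(\norm{X}>s)=\Prob(\norm{Y}>t)$, then $e_s(X)=e_t(Y)$ almost surely.
\end{lemma}

\begin{proof}
Put $p(s)=\Prob(\norm{X}>s)$ and $q(t)=\Prob(\norm{Y}>t)$. For all $s,t\ge0$,
\begin{equation}\label{eq:layer}
\E\inner{e_s(X)}{e_t(Y)}\le\min\{p(s),q(t)\}=\Prob\big(Q_X(U)>s,\ Q_Y(U)>t\big).
\end{equation}
The inequality holds because the inner product is at most $1$, and vanishes unless $\norm{X}>s$ and $\norm{Y}>t$. The equality holds because the two events on the right are nested. Since $\E[\norm{X}\norm{Y}]<+\infty$, we may integrate over $(s,t)\in\R_+^2$ and apply Fubini's theorem to get
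\[
\E\inner{X}{Y}\le\E[Q_X(U)Q_Y(U)].
\]
After expanding the squares, this is \eqref{eq:lower}.

Equality in \eqref{eq:lower} forces equality in \eqref{eq:layer} for almost every $(s,t)$. By dominated convergence, both sides of \eqref{eq:layer} are continuous under limits $s'\downarrow s$, $t'\downarrow t$, so equality holds for every $(s,t)$. Hence
\[
\E\norm{e_s(X)-e_t(Y)}^2=p(s)+q(t)-2\min\{p(s),q(t)\},
\]
which vanishes when $p(s)=q(t)$.
\end{proof}

The lemma also recovers the known transport formulas for two distributions \cite{CRT,CZ}.

\begin{example}
Let $\mu_i=G_d(m_i,Q_i)$ and $X_i=m_i+Q_i(U)\Theta$ for $i=0,1$. This coupling attains the lower bound given by \eqref{eq:translation} and \eqref{eq:lower}, so
\[
W_2(\mu_0,\mu_1)^2=\norm{m_0-m_1}^2+\norm{Q_0-Q_1}_{L^2}^2.
\]
If $\mu_0$ has a density and $F_0$ is the distribution function of $Q_0(U)$, then $U=F_0(\norm{X_0-m_0})$ by Remark \ref{rem:density}. Therefore $X_1=T(X_0)$ for the Monge map
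\[
T(x)=m_1+Q_1\big(F_0(\norm{x-m_0})\big)\frac{x-m_0}{\norm{x-m_0}},
\]
which is defined $\mu_0$-almost everywhere.
\end{example}

\section{The barycenter theorem for radially contoured distributions}\label{sec4}

To use the equality case of Lemma \ref{lem:layer}, we must match each radius of the barycenter with a radius of one of the given distributions. The next lemma does this.

\begin{lemma}\label{lem:level}
Let $Q_1,\dots,Q_N:(0,1)\to\R_+$ be nondecreasing, and let $Q_*=\sum_j\lambda_jQ_j$ with all $\lambda_j>0$. For every $t\ge0$ there are an index $j$ and a number $s\ge0$ such that $\{Q_*\le t\}=\{Q_j\le s\}$.
\end{lemma}

\begin{proof}
Let $L=\{Q_*\le t\}$ and $s_j=\sup_LQ_j$, where $\sup\emptyset=0$. All the $Q_j$ are nondecreasing, so $\sum_j\lambda_js_j=\sup_LQ_*\le t$. Hence each $s_j$ is finite and $L=\bigcap_j\{Q_j\le s_j\}$. These $N$ sets are initial intervals of $(0,1)$, so $L$ is the smallest of them.
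\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu_j=G_d(m_j,Q_j)$, $j=1,\dots,N$, be generalized radially contoured distributions, and let $\lambda\in\Gamma_N$. They have exactly one Wasserstein barycenter with weights $\lambda$, namely the generalized radially contoured distribution
\[
\mu_*=G_d(m_*,Q_*),\qquad m_*=\sum_{j=1}^N\lambda_jm_j,\quad Q_*=\sum_{j=1}^N\lambda_jQ_j.
\]
\end{theorem}

\begin{proof}
We discard the indices with $\lambda_j=0$. In the first two steps, all the centers are $0$.

\textbf{Step 1.} We show that $\mu_*$ is a barycenter. The vectors $Z_j=Q_j(U)\Theta\sim\mu_j$ and $Z_*=Q_*(U)\Theta\sim\mu_*$ give $W_2(\mu_j,\mu_*)\le\norm{Q_j-Q_*}_{L^2}$. For any $\nu\in\Ptwo$ with radial quantile $Q$, Lemma \ref{lem:layer} therefore yields
\begin{equation}\label{eq:chain}
\begin{aligned}
V(\nu)&\ge\sum_j\lambda_j\norm{Q_j-Q}_{L^2}^2\\
&=\sum_j\lambda_j\norm{Q_j-Q_*}_{L^2}^2+\norm{Q_*-Q}_{L^2}^2\ \ge\ V(\mu_*)+\norm{Q_*-Q}_{L^2}^2.
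\end{aligned}
\end{equation}

\textbf{Step 2.} Let $\nu$ be any barycenter. Then \eqref{eq:chain} forces $Q=Q_*$ almost everywhere, and $W_2(\mu_j,\nu)=\norm{Q_j-Q}_{L^2}$ for every $j$. Fix $t\ge0$, take $j$ and $s$ from Lemma \ref{lem:level}, and let $(X,Y)$ be an optimal coupling of $\mu_j$ and $\nu$. This pair gives equality in \eqref{eq:lower}, and
\[
\Prob(\norm{X}>s)=\Prob(Q_j(U)>s)=\Prob(Q_*(U)>t)=\Prob(\norm{Y}>t).
\]
Using in turn Lemma \ref{lem:layer}, the fact that $X\sim\mu_j$, and the choice of $j$ and $s$, we get
\[
e_t(Y)\overset{\mathrm{a.s.}}{=}e_s(X)\overset{\mathrm{law}}{=}e_s(Z_j)=e_t(Z_*).
\]
Thus $\nu$ and $\mu_*$ agree on every truncated cone $\{y:\norm{y}>t,\ y/\norm{y}\in A\}$, where $t\ge0$ and $A\subset\Sph$ is Borel. These sets are closed under finite intersections, include $\R^d\setminus\{0\}$, and generate its Borel sets. So the two probability measures agree away from the origin, and hence $\nu=\mu_*$.

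\textbf{Step 3.} For arbitrary centers and $\nu\in\Ptwo$ with mean $b$, \eqref{eq:translation} gives
\[
V(\nu)=\sum_j\lambda_j\norm{m_j-b}^2+\sum_j\lambda_jW_2(\bar\mu_j,\bar\nu)^2.
\]
The first sum is minimal exactly when $b=m_*$. By Steps 1 and 2, the second is minimal exactly when $\bar\nu$ is the mean-zero measure $G_d(0,Q_*)$.
\end{proof}

\begin{remark}
The theorem of \cite{CZ} is the case $\mu_j=R_d(m_j,\rho_j)$ with continuous $\rho_j$. The extension to generalized distributions is stated there in a remark, without a separate proof. The uniqueness theorem of \cite{AC} does not cover that extension, because it requires one of the measures to vanish on all sets of Hausdorff dimension at most $d-1$, and spheres are such sets.
\end{remark}

\begin{example}
If $Q_j=c_jQ$ with $c_j\ge0$, the barycenter is $G_d(m_*,c_*Q)$ with $c_*=\sum_j\lambda_jc_j$. This includes distributions that share a generator function up to scale. Taking $Q=1$ shows that the uniform distributions on spheres with centers $m_j$ and radii $c_j$ have a unique barycenter, which is uniform on the sphere with center $m_*$ and radius $c_*$.
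\end{example}

\section{Continuity of the generator function of the barycenter}\label{sec5}

Chen and Zhang \cite[Section 6]{CZ} ask whether continuous generator functions lead to a barycenter with no singular part and a continuous generator function. Absolute continuity of barycenters is known in broad settings \cite{AC,KP}, so the main issue is continuity. Formally, differentiating $Q_*=\sum_j\lambda_jQ_j$ expresses the density of the radius as a harmonic mean; see \cite{ZM} for the use of quantile densities on the line. The $Q_j$ may jump where the generator functions vanish. We therefore work with the maps from the barycenter to the given distributions, which are Lipschitz, an idea also used in \cite{AC,KP}.

\begin{theorem}\label{thm:cont}
Let $\mu_j=R_d(m_j,\rho_j)$, $j=1,\dots,N$, with each $\rho_j$ continuous on $\R_+$, and let $\lambda\in\Gamma_N$. Then the barycenter is $R_d(m_*,\rho_*)$ for a function $\rho_*$ that is continuous on $\R_+$.
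\end{theorem}

\begin{proof}
Again we assume that all $\lambda_j>0$. Let $F_j$ and $F_*$ be the distribution functions of $Q_j(U)$ and $Q_*(U)$. Then $F_j(0)=0$, and $F_j$ has the continuous derivative $f_j(r)=\omega r^{d-1}\rho_j(r)$ on $\R_+$.

\textbf{Step 1.} We construct nondecreasing functions $g_j:\R_+\to\R_+$ such that
\begin{equation}\label{eq:g}
\sum_j\lambda_jg_j(r)=r,\qquad F_j(g_j(r))=F_*(r).
\end{equation}
Set $Q_j(0-)=Q_*(0-)=0$. Given $r\ge0$, let $u=F_*(r)$. If $u<1$, then $r=(1-\theta)Q_*(u-)+\theta Q_*(u+)$ for some $\theta\in[0,1]$, and we put
\[
g_j(r)=(1-\theta)Q_j(u-)+\theta Q_j(u+).
\]
This is well defined, since no $Q_j$ jumps at a point where $Q_*$ does not. If $u=1$, then $r\ge Q_*(1-)$, and we put $g_j(r)=Q_j(1-)+r-Q_*(1-)$. Monotonicity and the first identity in \eqref{eq:g} hold by construction. The second identity follows from $F_j(Q_j(v))=v$, $F_j(0)=0$, and the continuity and monotonicity of $F_j$. Since all the $g_j$ are nonnegative and nondecreasing, the first identity shows that $g_j(0)=0$ and that $g_j$ is Lipschitz with constant $1/\lambda_j$.

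\textbf{Step 2.} For $a\in\R_+^N$, let $H(a)=(\sum_j\lambda_j/a_j)^{-1}$, with $H(a)=0$ if some $a_j=0$. The function $H$ is homogeneous of degree one. It is continuous on all of $\R_+^N$, because $0\le H(a)\le a_j/\lambda_j$ for each $j$.

For $0\le r<r'$, \eqref{eq:g} and the mean value theorem give points $\xi_j\in[g_j(r),g_j(r')]$ with
\[
F_*(r')-F_*(r)=f_j(\xi_j)\big(g_j(r')-g_j(r)\big),\qquad j=1,\dots,N.
\]
If all $f_j(\xi_j)>0$, we multiply by $\lambda_j/f_j(\xi_j)$ and sum to obtain
\[
\frac{F_*(r')-F_*(r)}{r'-r}=H\big(f_1(\xi_1),\dots,f_N(\xi_N)\big).
\]
If some $f_j(\xi_j)=0$, this still holds, as both sides vanish. Shrinking the interval shows that $F_*$ has the continuous derivative $H\big((f_j(g_j(r)))_j\big)$ on $\R_+$. Also $F_*(0)=0$ by \eqref{eq:g}. By Theorem \ref{thm:main} and Remark \ref{rem:density}, the barycenter is $R_d(m_*,\rho_*)$ with
\begin{equation}\label{eq:rho}
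\rho_*(r)=\frac{F_*'(r)}{\omega r^{d-1}}
=H\left(\Big(\big(g_j(r)/r\big)^{d-1}\rho_j(g_j(r))\Big)_{j=1}^N\right),\qquad r>0,
\end{equation}
where $0^0=1$. This function is continuous on $(0,+\infty)$.

\textbf{Step 3.} It remains to show that $\rho_*$ has a finite limit as $r\downarrow0$. If some $\rho_j(0)=0$, then \eqref{eq:rho} gives $\rho_*(r)\le\lambda_j^{-d}\rho_j(g_j(r))\to0$.

Otherwise, put $c_j=\rho_j(0)^{-1/d}$ and $c=\sum_j\lambda_jc_j$. For $r>0$ some $g_j(r)$ is positive, so $F_*(r)>0$, and then every $g_j(r)$ is positive. Since $F_j(s)/s^d\to\omega c_j^{-d}/d$ as $s\downarrow0$, the second identity in \eqref{eq:g} gives
\[
\frac{g_j(r)}{(d\,F_*(r)/\omega)^{1/d}}\to c_j.
\]
The first identity now gives $g_j(r)/r\to c_j/c$. By \eqref{eq:rho},
\[
\rho_*(r)\to c^{1-d}H(c_1^{-1},\dots,c_N^{-1})=c^{-d}.\qedhere
\]
\end{proof}

\section{Conclusion and discussion}\label{sec6}

We have derived the barycenter theorem for radially contoured distributions from inequality \eqref{eq:layer}. Its integrated form shows that averaging the centers and the radial quantiles gives a barycenter, and its equality case shows that there is no other. Both the generalized radially contoured distributions and those with continuous generator functions are closed under barycenters.

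The proof depends on a single coupling that aligns all the directions and orders all the radii at once. Elliptically contoured distributions with different shapes have no such coupling in general, and their barycenter need not be elliptically contoured. This was observed numerically in \cite{CZ}, and an exact example is given in \cite{BMR}.

\end{document}
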